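# The simplex method needs ω² pivots on infinite networks with supplies and demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryan, Smith and Epelman showed that an infinite sequence of simplex pivots converges in value on acyclic pure-supply networks with bounded integer supplies, slowly growing stages and discounted costs. We determine what happens when demands are also allowed. We construct a network, with stages of bounded size and supplies in {−1, 0, 1}, and a feasible basis from which every pivot rule fails. It still fails if the method may pass to a limit and restart any finite number of times. Thus no ordinal number of pivots below ω² suffices. Conversely, if restarts at subsequential limits are allowed, ω² pivots give value convergence from every feasible basis of every network in the class. More precisely, if integer flows have at most R states on the boundaries of an exhausting sequence of finite node sets, then R infinite rounds of pivots suffice and R − 1 may not. With finitely many demand nodes, one round suffices from a suitable basis, whereas the ω² lower bound persists for arbitrarily sparse infinite sets of demand nodes. The upper bounds are existence results, not finite implementations.

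**Keywords:** network simplex method, infinite networks, degeneracy, transfinite algorithms

**AMS subject classifications:** 90C35, 90C49, 05C63

## 1 Introduction

On a finite network, the simplex method can reach an optimal flow from any feasible spanning tree by exchanging one arc at a time. On an infinite network, the natural goal is a sequence of exchanges whose objective values tend to the optimum. Ryan, Smith and Epelman [9] achieve this for uncapacitated acyclic networks without demand nodes. They observe that one demand node already disrupts their argument, and they propose networks with both supplies and demands as a direction for further work.

Their method builds on the description of extremal flows by Romeijn, Sharma and Smith [8] and on the layered method of Sharkey and Romeijn [10] for capacitated networks. Later convergence theorems cover more general linear programs but assume nondegeneracy. This applies to the method of Ghate, Ryan and Smith [4] and to the geometric method of Smith and Ryan [11], who also correct the hypotheses of [4]. On the negative side, Ghate, Sharma and Smith [5] show that a badly chosen improving sequence can converge to the wrong value. Such an example leaves open whether a better pivot rule always exists.

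We show that with demands it need not, and we measure how badly pivoting can fail. Call an infinite sequence of pivots a *round*. After a round, let the method restart from a subsequential limit of its bases. In ordinal notation, R rounds take ω·R pivots and an infinite sequence of rounds takes ω² pivots. Under the assumptions of [9] without the sign restriction, the worst case is exactly ω², even when the pivots are chosen as well as possible (Theorems 3.2 and 4.9). For networks with a finite number R of boundary states, it is exactly R rounds.

The lower bound comes from a chain of longer and longer ladders. Sending one more unit to infinity through the chain changes a rung in every ladder. A spanning tree, even after finitely many alterations, lets at most one rung change in each distant ladder. A whole round therefore moves at most one unit. The upper bound takes more work. We use degenerate pivots to push the arcs that block an improvement farther and farther out, until they disappear in the limit.

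We also examine the role of the demand nodes and of the initial basis. Value convergence in one round extends to finitely many demand nodes if the initial basis is chosen suitably (Theorem 5.1). No sparsity condition on an infinite set of demand nodes can replace finiteness (Proposition 5.2). In one network with linearly growing stages, every feasible basis needs ω² pivots for at least one of the objectives c and −c (Theorem 5.3).

The use of ordinals follows Backman and Huynh [2], who study the longest transfinite runs of the Ford–Fulkerson algorithm on finite networks. Our question concerns the shortest runs. Our upper bounds, like the general method of [9], are abstract, since choosing a pivot may involve all of the data.

Section 2 sets out the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats demand nodes and initialization, and Section 6 concludes.

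## 2 Networks with supplies and demands

### 2.1 Graph structure and data

Let $G=(\mathcal N,\mathcal A)$ be a countably infinite directed graph with node supplies $b$ and arc costs $c$. A node with $b_i<0$ is a *demand node*. We consider

$$
(P)\qquad Z^\star=\inf_{x\ge 0}\ Z(x):=\sum_{a\in\mathcal A}c_ax_a\quad\text{s.t.}\quad \sum_{j:(i,j)\in\mathcal A}x_{ij}-\sum_{j:(j,i)\in\mathcal A}x_{ji}=b_i\quad(i\in\mathcal N).
$$

The set $X$ of feasible flows carries the product topology. Let $s(i)$ be the maximum length of a directed path ending at $i$, and call $S_k=\{i:s(i)=k\}$ the $k$-th *stage*.

**Assumption 1.** $G$ is locally finite, is connected as an undirected graph, and has no directed cycle. Every $s(i)$ is finite and every stage is finite.

**Assumption 2.** The supplies are integers with $|b_i|\le\bar b$, and $X\ne\emptyset$.

**Assumption 3.** We have $c\in\ell_1(\mathcal A)$. For some $\gamma>0$ and $\beta\in(0,1)$, every arc satisfies $|c_{ij}|\le\gamma\beta^{s(i)}$, and $\sum_k\beta^k\sum_{j\le k}|S_j|<\infty$.

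We call such a network *mixed*, and all networks below are mixed. This is the staged setting of [9] without the requirement $b\ge0$. Let $A_k$ be the finite set of arcs with tails in stages $0,\dots,k$.

**Lemma 2.1.** The set $X$ is compact, $Z$ is continuous on $X$, and
$$\tau_k:=\sup_{x\in X}\sum_{a\notin A_k}|c_a|x_a\longrightarrow0 .$$

*Proof.* No arc enters $S_0\cup\dots\cup S_k$, and every arc with tail in $S_k$ leaves this set. The arcs with tails in $S_k$ therefore carry at most $\bar b\sum_{j\le k}|S_j|$ in total. So $X$ is a closed subset of a product of compact intervals, and Assumption 3 gives $\tau_k\to0$. Hence $Z$ is a uniform limit on $X$ of continuous functions. □

### 2.2 Bases and pivots

Paths ignore arc directions unless we call them directed. A *ray* is a one-way infinite path. A *cycle* is a finite cycle or a two-way infinite path, with a direction of traversal. For a path or cycle $Q$, the vector $h^Q$ equals $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. We write $c(Q)=c\cdot h^Q$. A *circulation* is a vector with zero net outflow at every node.

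A *forest* is an arc set containing no cycle of either kind. A *basis*, or spanning tree, is a forest in which a ray starts at every node. This *tree ray* is unique. A basis $T$ is *feasible* if it contains the support of a feasible flow. We use the following results.

**Theorem 2.2** ([8, Theorems 3.13 and 3.14]; see also [9, Theorems 3.1 and 3.2]).

(i) In an infinite, locally finite, connected graph, every forest extends to a basis.

(ii) If $b$ is integer, the extreme points of $X$ are the feasible flows whose supports are forests. These *basic feasible flows* are integer.

By Lemma 2.1 and Bauer's minimum principle, (P) has an integer optimal flow $x^\star$. We also need three elementary facts about a basis $T$.

**(B1)** An arc $a\in T$ lies on the tree rays of only finitely many nodes, since otherwise König's lemma gives an infinite cycle in $T$. It is the only arc of $T$ with exactly one end among those nodes. Hence a vector supported on $T$ is determined by its net outflows. In particular, a feasible basis has a unique flow $x^T$.

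**(B2)** For $e\notin T$, the set $T+e$ contains a unique cycle $C(e)$, which we traverse with $e$ forward. Deleting any arc of $C(e)$ from $T+e$ leaves a basis.

**(B3)** Let $\pi_i$ be the cost of the tree ray from $i$. By (B1) and $c\in\ell_1$, we have $\pi_i\to0$ along every sequence of distinct nodes. The *reduced cost* $\bar c_{ij}=c_{ij}-\pi_i+\pi_j$ vanishes on $T$, and $\bar c_e=c(C(e))$ for $e\notin T$. For a finite path $Q$ from $u$ to $v$, or a finite cycle with $u=v$,
$$\bar c(Q):=\bar c\cdot h^Q=c(Q)-\pi_u+\pi_v.\tag{2.1}$$

A *pivot* from a feasible basis adds an arc $e$ with $\bar c_e<0$ and deletes a backward arc of $C(e)$ with least flow. Such an arc exists because $X$ is compact and $x^T$ is integer. The pivot is *degenerate* if that flow is zero, in which case the basic flow does not change.

### 2.3 Rounds and states

**Definition 2.3.** A *round* is a sequence $T_0,T_1,\dots$ of feasible bases, each equal to its predecessor or obtained from it by a pivot. Suppose that along some subsequence $T_m\to U$ and $x^{T_m}\to x$, where arc sets converge if their indicator vectors do. Any basis $T'$ with $\operatorname{supp}x\subseteq T'\subseteq U$ is then a *limit basis* of the round.

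A *run* is a finite or infinite sequence of rounds, each after the first starting at a limit basis of the preceding one. It *solves* (P) if the infimum of $Z$ over its flows is $Z^\star$.

We allow $T'\ne U$ because a limit of bases may contain an infinite cycle. In this language, the value convergence in [9, Theorem 4.8] says that one round, started at an in-tree, solves a pure-supply problem.

Our lower bounds hold in a more permissive model. In a *loose run*, consecutive bases of a round may be any feasible bases that differ in finitely many arcs. A new round may start at any feasible basis whose flow lies in the closure of the set of flows already visited. Every run is a loose run.

**Definition 2.4.** For $L\subset\mathcal N$, let $\partial L$ be the set of arcs with exactly one end in $L$. The *state number* of a network is the least integer $R$ with the following property: every finite node set lies in a finite set $L$ such that the integer feasible flows have at most $R$ distinct restrictions to $\partial L$. If there is no such integer, the state number is $\omega$.

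In a planning model, these restrictions are the inventory vectors that can be carried across a horizon.

## 3 The lower bound

### 3.1 A chain of ladders

Fix $\beta\in(0,1)$ and $n\in\{1,2,\dots\}\cup\{\omega\}$. Put $\sigma_k=k(k-1)/2$, and divide the positive integers into *blocks* $B_k=\{\sigma_k+1,\dots,\sigma_k+k\}$ for $k\ge1$.

The network $N_n$ has nodes $w_m$ for $m\ge0$ and $p_m,q_m,d_m$ for $m\ge1$. If $n$ is finite, it also has nodes $r_m$ for $m\ge0$, whose only purpose is to keep the stages finite. Its arcs are:

(i) $(w_m,w_{m+1})$ and, for finite $n$, $(r_m,r_{m+1})$;

(ii) $(p_m,d_m)$ and $(q_m,d_m)$;

(iii) $(p_m,p_{m+1})$ and $(q_m,q_{m+1})$ if $m$ and $m+1$ lie in the same block, and $(q_m,p_{m+1})$ otherwise;

(iv) for each $k$, a *link* into $q_{\sigma_k+1}$, with tail $w_{\sigma_k}$ if $k\le n$ and tail $r_{\sigma_k}$ if $k>n$.

Every $q_m$ has supply $1$ and every $d_m$ has supply $-1$. For each $k\le n$, the node $w_{\sigma_k}$ has supply $1$ and the arc $(w_{\sigma_k},w_{\sigma_k+1})$ has cost $\beta^{\sigma_k}$. All other supplies and costs are zero. Each rung $p_m\to d_m\leftarrow q_m$ is the standard uncapacitated encoding of an arc of capacity one [1].

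```
  t_2 --> p4 ----> p5 ----> p6
          |        |        |
          v        v        v
          d4       d5       d6
          ^        ^        ^
          |        |        |
          q4 ----> q5 ----> q6 --> t_3 (to p7)
          ^
          | z_3
  ... --> w3 ----> w4 ----> w5 --> ...
```

*Figure 1: The third block of $N_\omega$.*

The nodes $w_m,r_m,q_m,p_m$ lie in stage $m$, except that $p_1$ lies in stage $0$. The node $d_m$ lies in stage $m+1$. So every stage has at most five nodes. Every node has degree at most three.

For a feasible flow, let $f_m$ be the flow on $(p_m,d_m)$, so that $(q_m,d_m)$ carries $1-f_m$. Let $z_k$ be the flow on link $k$. Then $z_k=0$ for $k>n$, since no supply reaches the nodes $r_m$. Let $t_k$ be the flow on the arc $(q_m,p_{m+1})$ leaving block $k$, and set $t_0=0$. Summing the balance equations over the $p$-nodes of block $k$, and then over its $q$-nodes, gives
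$$\sum_{m\in B_k}f_m=t_{k-1},\qquad t_k=t_{k-1}+z_k.\tag{3.1}$$
For $k\le n$, the arc $(w_{\sigma_k},w_{\sigma_k+1})$ carries $k-t_k\ge0$. Therefore
$$Z(x)=\sum_{k\le n}\beta^{\sigma_k}(k-t_k).\tag{3.2}$$

Taking $z_k=1$ for all $k\le n$ is feasible, because then $t_{k-1}\le k-1<|B_k|$. Thus $N_n$ is a mixed network with $Z^\star=0$.

Let $T^0$ consist of all arcs except $(p_m,d_m)$ for $m\ge2$. It is formed by the $w$-ray, the $r$-ray if present, and one finite tree attached by each link. So it is a basis. It is feasible, with $z=0$ and $f=0$.

### 3.2 One unit per round

The *level* of a feasible flow is $\lambda(x)=\sup_kt_k=\lim_kt_k\in[0,\infty]$.

**Lemma 3.1.** Let $x$ and $y$ be feasible flows of $N_n$. If some basis contains all but finitely many arcs of $\operatorname{supp}x\cup\operatorname{supp}y$, then $\lambda(y)\le\lambda(x)+1$.

*Proof.* Put $H=\operatorname{supp}x\cup\operatorname{supp}y$. For all large $k$, the set $H$ contains no cycle within block $k$. Fix such a $k$, and suppose that $f(x)$ and $f(y)$ differ at two indices $m<m'$ of $B_k$.

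At each of these indices, one of the two values is positive and one is less than $1$. So both arcs of both rungs lie in $H$. For $m\le l<m'$, every feasible flow sends at least $f_{m'}$ along $(p_l,p_{l+1})$ and at least $f_m$ along $(q_l,q_{l+1})$. These arcs therefore lie in $H$ as well. We obtain the cycle
$$p_m,\dots,p_{m'},\,d_{m'},\,q_{m'},\dots,q_m,\,d_m,\,p_m,$$
a contradiction.

Hence $f(x)$ and $f(y)$ differ at no more than one index of $B_k$. By (3.1), $|t_{k-1}(x)-t_{k-1}(y)|\le1$. Now let $k\to\infty$. □

**Theorem 3.2** (Lower bound). Let $j\le n$ be a positive integer. In $N_n$, every flow in the first $j$ rounds of a loose run from $T^0$ satisfies
$$Z(x)\ge Z^\star+\beta^{j(j-1)/2}.$$
Thus, from $T^0$, solving $N_n$ takes at least $n+1$ rounds for finite $n$, and solving $N_\omega$ takes infinitely many rounds. For finite $n$, the state number of $N_n$ is at most $n+1$.

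*Proof.* We show by induction that $\lambda\le j-1$ throughout the first $j$ rounds.

A basis in the first round differs from $T^0$ in finitely many arcs. Its flow has $f_m=0$ for all large $m$, so its level is $0$ by (3.1).

Suppose the claim holds for $j$. The set $\{x\in X:\lambda(x)\le j-1\}=\bigcap_k\{x\in X:t_k\le j-1\}$ is closed, so it contains the first flow of round $j+1$. Every basis of that round differs from its first basis in finitely many arcs. Lemma 3.1 gives $\lambda\le j$ throughout the round, completing the induction.

In particular, $t_j\le j-1$ during the first $j$ rounds, and (3.2) gives the bound on $Z$.

Finally, let $n$ be finite and $k\ge n$. Let $L$ consist of all nodes with index at most $\sigma_{k+1}$. The four arcs of $\partial L$ carry $t_n$, $n-t_n$, $0$ and $0$. For integer flows there are at most $n+1$ possibilities. □

**Remark 3.3.** In $N_1$, every feasible flow is at most $1$ on every arc. Nevertheless, all pivots in a round from $T^0$ are degenerate. So bounded flows and bounded stages do not by themselves ensure convergence from every feasible basis. We rely on [9] for our description of [10], and make no claim about whether this network and basis meet the hypotheses of [10].

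## 4 A matching upper bound

### 4.1 What one round can achieve

We begin with a form of the classical perturbation rule against cycling [3].

**Lemma 4.1.** Let $T$ be a feasible basis with flow $x$. Suppose $\operatorname{supp}x\subseteq K\subseteq T\subseteq H$, where $H\setminus K$ is finite. Repeatedly select, in any manner, an arc $e\in H$ with $\bar c_e<0$, and exchange it for a backward arc of $C(e)$ outside $K$. Stop if no such $e$ exists, or if all backward arcs of $C(e)$ for the selected $e$ lie in $K$.

Every exchange is a degenerate pivot, and the leaving arcs can be chosen so that the process stops.

*Proof.* Arcs outside $K$ have zero flow, which gives the first claim.

For the second, we maintain a bounded vector $y$ supported on the current basis $T'$. Its entries on $T'\setminus K$ will be positive and linearly independent over $\mathbb Q$. Choose such entries initially, with $y=0$ elsewhere.

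When $e$ enters, let the leaving arc $a'$ minimize $y$ among the backward arcs outside $K$. This arc is unique. Replace $y$ by $y+y_{a'}h^{C(e)}$. The new basic entries outside $K$ are $y_{a'}$ on $e$, and $y_a$ or $y_a\pm y_{a'}$ on the other arcs $a$. They remain positive and independent.

The net outflows of $y$ never change, so by (B1) the current basis determines $y$. Since $c\cdot y$ strictly decreases, no basis recurs. Only finitely many bases lie between $K$ and $H$. □

**Lemma 4.2.** Let $T$ be a feasible basis and let $y\in X$, with $E=\operatorname{supp}y\setminus T$ finite. Then finitely many pivots from $T$ reach a flow of cost at most $Z(y)$.

*Proof.* Put $H=T\cup E$. Call two arcs of $T$ equivalent if each $h^{C(e)}$, $e\in E$, takes the same value on both. There are finitely many classes. By (B1), every circulation supported on $H$ is a linear combination of these vectors, and so is constant on each class.

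From each class choose a representative with least flow in the integer vector $x^T$. Let $K$ consist of the other arcs of $T$, so that $H\setminus K$ is finite. In every feasible flow supported on $H$, a representative still has least flow in its class. Moreover, if an arc of $K$ is backward on a cycle in $H$, so is its representative.

Given a feasible basis between $K$ and $H$, with flow $x'$, apply Lemma 4.1 with $K\cup\operatorname{supp}x'$ in place of $K$. Suppose it stops at an arc $e$ whose cycle has all its backward arcs in $K\cup\operatorname{supp}x'$. By the preceding paragraph, the least backward flow is attained outside $K$, and so it is positive. We can therefore pivot to a strictly cheaper basis between $K$ and $H$.

This can happen only finitely often. We eventually reach a basis $T'$ with $\bar c\ge0$ on $H$. By (B1), with cycles now taken relative to $T'$,
$$y-x^{T'}=\sum_{e\in H\setminus T'}y_eh^{C(e)}.$$
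The sum is finite, so $Z(y)-Z(x^{T'})=\sum_e y_e\bar c_e\ge0$. □

**Corollary 4.3.** The least limiting objective value of a round from a feasible basis $T$ is
$$W(T):=\inf\{Z(y):y\in X,\ \operatorname{supp}y\setminus T\text{ is finite}\}.$$

*Proof.* Every flow visited in a round belongs to the set defining $W(T)$. That set is unchanged by a pivot. Apply Lemma 4.2 successively to a minimizing sequence. □

### 4.2 Two uniform estimates

A cycle is *admissible* at a flow $x$ if all its backward arcs lie in $\operatorname{supp}x$.

**Lemma 4.4.** For every $\varepsilon>0$ there is a $\delta>0$ such that every integer $x\in X$ with $Z(x)\ge Z^\star+\varepsilon$ has an admissible cycle of cost at most $-\delta$.

*Proof.* Choose $k$ with $\tau_k\le\varepsilon/4$. Choose $M\ge1$ such that $\sum_{a\in A_k}|y_a-y'_a|\le M$ for all $y,y'\in X$. Put $g=x^\star-x$. Reverse the arcs on which $g$ is negative and delete those on which it vanishes. In the resulting graph, $|g|$ is a positive circulation.

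Every arc $(i,j)$ of this graph lies on a directed cycle, possibly infinite. This is clear if $i$ is reachable from $j$. Otherwise, the set reachable from $j$ has positive inflow and no outflow. It is therefore infinite, and by König's lemma it contains a directed ray from $j$. Similarly, the set of nodes that reach $i$ contains a ray directed into $i$. The two sets are disjoint, so these rays and $(i,j)$ form a cycle.

While $g$ is nonzero on $A_k$, subtract from it one unit along such a cycle through an arc of $A_k$. After at most $M$ steps we have
$$x^\star-x=\sum_lh^{D_l}+g',$$
where $g'$ vanishes on $A_k$ and $|g'|\le x+x^\star$. Each $D_l$ is admissible, since $x_a>x^\star_a\ge0$ on its backward arcs. Also $|c\cdot g'|\le2\tau_k\le\varepsilon/2$. Hence some $D_l$ has cost at most $-\varepsilon/(2M)$. □

A long cycle might spread its negative cost over many tiny reduced costs. The next lemma excludes this, uniformly over all bases.

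**Lemma 4.5.** For every $\delta>0$ there is an $\eta>0$ with the following property. For every basis and every finite path or finite cycle $Q$ with $\bar c(Q)\le-\delta$, some arc $a$ satisfies $h^Q_a\bar c_a\le-\eta$.

*Proof.* Choose a finite arc set $F_1$ with $\sum_{a\notin F_1}|c_a|\le\delta/8$, and let $m=|F_1|$. Then choose a finite arc set $F_2$ such that
$$\rho:=\sum_{a\notin F_2}|c_a|\le\frac{\delta}{8(m+1)},\qquad\text{and put}\qquad\eta=\frac{\delta}{4(m+1)(|F_2|+1)}.$$

Fix a basis. Group the nodes according to the first arc of $F_2$ on their tree rays, with one further group for rays that avoid $F_2$. In a group of the first kind, all tree rays stay within the group and outside $F_2$ until they reach a common node $v$. So $|\pi_i-\pi_v|$ is at most the sum of $|c_a|$ over the arcs $a\notin F_2$ with both ends in the group. In the last group, the corresponding sum bounds $|\pi_i|$.

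These arc sets are disjoint for different groups. Hence all potentials lie in a union $J$ of at most $|F_2|+1$ closed intervals, of total length at most $2\rho$.

Suppose that $h^Q_a\bar c_a>-\eta$ for every arc of $Q$. By (2.1), the potential drops by less than $\eta+|c_a|$ when $Q$ traverses $a$. Deleting the arcs of $F_1$ divides $Q$ into at most $m+1$ pieces. Let $Q'$ be a piece running from $u$ to $v$.

If $\pi_u>\pi_v$, then $[\pi_v,\pi_u]\setminus J$ consists of at most $|F_2|$ gaps. Each gap is crossed downward in a single step of $Q'$. Choose one such step for each gap. The gaps assigned to one step have total length at most its drop. Therefore
$$\pi_u-\pi_v\le2\rho+|F_2|\eta+\sum_{a\in Q'}|c_a|.$$
This also holds when $\pi_u\le\pi_v$. Applying (2.1) to each piece and summing, we obtain
$$\bar c(Q)\ge-m\eta-2\sum_{a\notin F_1}|c_a|-(m+1)(2\rho+|F_2|\eta)\ge-\tfrac34\delta,$$
a contradiction. □

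### 4.3 Escaping from a degenerate flow

We now use an improving cycle to guide the degenerate pivots. For finite problems, this idea appears in the antistalling rules of Kabadi and Punnen [6] and Kukharenko and Sanità [7].

**Lemma 4.6.** For every $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $T$ be a feasible basis whose flow $x$ satisfies $Z(x)\ge Z^\star+\varepsilon$, and let $k\ge0$. Then finitely many degenerate pivots lead to a basis with an arc $e$ such that $\bar c_e\le-\eta$ and every backward arc of $C(e)$ in $A_k$ lies in $\operatorname{supp}x$.

*Proof.* By Lemma 4.4 there is an admissible cycle $D$ with $c(D)\le-2\delta$, where $\delta>0$ depends only on $\varepsilon$. Take $\eta$ from Lemma 4.5 for this $\delta$. Put $K=\operatorname{supp}x\cup(T\setminus A_k)$.

If $D$ is finite, let $Q=D$. Otherwise, let $Q$ be a finite subpath of $D$ so long that $\bar c(Q)\le-\delta$ and the tree rays of both its ends avoid $A_k$. This is possible by (B1) and (B3). Those two rays lie in $K$, so their costs remain the potentials of the ends of $Q$ in every basis containing $K$. In both cases, (2.1) gives $\bar c(Q)\le-\delta$ for every basis containing $K$.

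For each such basis, Lemma 4.5 gives an arc $e$ of $Q$ with $h^Q_e\bar c_e\le-\eta$. This arc is nonbasic, so it lies outside $\operatorname{supp}x$. By admissibility it is forward, and thus $\bar c_e\le-\eta$.

Apply Lemma 4.1 with $H=T\cup Q$, always selecting such an arc. The process stops at an arc $e$ whose cycle has all its backward arcs in $K$. Since $K\cap A_k\subseteq\operatorname{supp}x$, the result follows. □

As $k\to\infty$, these cycles will yield an admissible cycle that lies, up to one arc, in a limit of the bases. We must then choose a basis inside that limit without losing the improvement.

**Lemma 4.7.** Let $x$ be a basic feasible flow. Suppose $U\supseteq\operatorname{supp}x$, and that the graph $(\mathcal N,U)$ has no finite cycle and no finite component. Let $D$ be admissible at $x$, with $c(D)<0$ and $D\setminus U$ finite. Then there are a basis $T'$ and a flow $y\in X$ such that
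$$\operatorname{supp}x\subseteq T'\subseteq U,\qquad \operatorname{supp}y\setminus T'\text{ is finite},\qquad Z(y)\le Z(x)+\tfrac14c(D).$$

*Proof.* By Theorem 2.2(i), applied in each component, every forest in $U$ extends to a basis in $U$. If $D$ is finite, extend $\operatorname{supp}x$ and take $y=x+h^D$.

Now let $D=(\dots,v_{-1},v_0,v_1,\dots)$. Call a node *anchored* if its component in $\operatorname{supp}x$ is infinite. Such a node starts a unique ray in $\operatorname{supp}x$. By (B3), applied to any basis containing $\operatorname{supp}x$, the costs of these rays tend to zero along distinct nodes.

We choose a ray $Q^+$ starting at some $v_l$ with $l$ large, as follows.

*Case 1:* Infinitely many $v_l$ with $l>0$ are anchored. Take one of them, and let $Q^+$ be its ray in $\operatorname{supp}x$.

*Case 2:* Only finitely many are anchored. Let $Q^+=(v_l,v_{l+1},\dots)$, with $l$ so large that this ray lies in $U$ and has no anchored node.

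Choose a ray $Q^-$ starting at some $v_{-l'}$ in the same way, using the other half of $D$. Suppose both rays fall under Case 2. At most one component of $\operatorname{supp}x$ meets both, since two such components would create a finite cycle in $U$. That component is finite, so for large $l$ no component meets both.

Let $Q$ be the part of $D$ from $v_{-l'}$ to $v_l$, and put
$$g=-h^{Q^-}+h^Q+h^{Q^+}.$$
This is a circulation with $|g_a|\le3$ everywhere and $g_a\ge0$ outside $\operatorname{supp}x$. Since $x$ is integer, $y=x+g/3$ is feasible. As $l,l'\to\infty$ through permitted values, $c\cdot g\to c(D)$. Choose them so that $c\cdot g\le\frac34c(D)$. This gives the required bound on $Z(y)$.

The set $\Phi=\operatorname{supp}x\cup Q^-\cup Q^+$ lies in $U$, so it has no finite cycle. Each of its infinite components is either a component of $\operatorname{supp}x$ or a single ray from Case 2 with finite trees attached. Neither kind contains a two-way infinite path. Hence $\Phi$ is a forest. Extend it to a basis $T'\subseteq U$. Then $\operatorname{supp}y\setminus T'\subseteq Q$. □

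**Lemma 4.8.** For every $\varepsilon>0$ there is a $\kappa(\varepsilon)>0$ with the following property. From every feasible basis $T$ with $Z(x^T)\ge Z^\star+\varepsilon$, some round of degenerate pivots has a limit basis from which finitely many pivots lower the cost by at least $\kappa(\varepsilon)$.

*Proof.* Let $x=x^T$, and take $\eta$ from Lemma 4.6. Apply that lemma successively for $k=0,1,2,\dots$. This produces a round of degenerate pivots containing bases $T_k$, with corresponding arcs $e_k$ and cycles $C_k\subseteq T_k+e_k$.

Pass to a subsequence along which $T_k\to U$ and $h^{C_k}\to h$, and along which the $e_k$ are either all equal or all distinct. Clearly $\operatorname{supp}x\subseteq U$. A finite cycle or finite component of $(\mathcal N,U)$ would also occur in $T_k$ for large $k$, so there is none. At most one arc of $\operatorname{supp}h$ lies outside $U$.

On the arcs at any fixed node, $h$ agrees with $h^{C_k}$ for large $k$. So $h$ is the sum of the vectors $h^D$ over a family of node-disjoint cycles $D$. If $h_a=-1$, then for large $k$ the arc $a$ belongs to $A_k$ and is backward on $C_k$. Hence $a\in\operatorname{supp}x$, and all these cycles are admissible. By dominated convergence, $c\cdot h\le-\eta$.

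Fix a nonempty finite arc set $F$, depending only on $\eta$, with $\sum_{a\notin F}|c_a|\le\eta/2$. At most $|F|$ of the cycles meet $F$, and their total cost is at most $-\eta/2$. One of them therefore has cost at most $-\eta/(2|F|)$. Lemmas 4.7 and 4.2 give the result with $\kappa(\varepsilon)=\eta/(8|F|)$. □

### 4.4 Counting the rounds

**Theorem 4.9** (Upper bound). Let a mixed network have state number $R\le\omega$. From every feasible basis, some run with at most $R$ rounds solves (P).

*Proof.* First let $R=\omega$. Whenever the current flow is not optimal, apply Lemma 4.8 with $\varepsilon=1/l$, where $l$ is the least positive integer for which it applies. Each application completes the current round and makes finitely many pivots in the next. If the optimality gap always stayed above $1/L$, every application would gain at least $\min_{l\le L}\kappa(1/l)>0$. This is impossible, so the gap tends to zero.

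Now let $R$ be finite. For $x\in X$, define
$$V(x)=\inf\{Z(y):y\in X,\ y-x\text{ has finite support}\}.$$
Then $Z^\star\le W(T)\le V(x^T)\le Z(x^T)$ for every feasible basis $T$.

**Claim 1.** $V$ takes at most $R$ values on integer feasible flows.

Take finite sets $L_1\subseteq L_2\subseteq\cdots$ with union $\mathcal N$, each as in Definition 2.4. Among any $R+1$ integer feasible flows, some two, $x$ and $x'$, agree on $\partial L_k$ for infinitely many $k$.

Let $y\in X$ differ from $x$ on finitely many arcs. For large such $k$, we have $y=x=x'$ on $\partial L_k$. Let $y^k$ equal $y$ on the arcs with an end in $L_k$, and $x'$ elsewhere. Then $y^k$ is feasible, differs from $x'$ on finitely many arcs, and tends to $y$. By Lemma 2.1, $V(x')\le Z(y)$. Thus $V(x')\le V(x)$, and symmetry gives equality. This proves Claim 1.

**Claim 2.** If $v:=V(x^T)>Z^\star$, then we can reach a basis whose flow has $V<v$, either by finitely many pivots or by completing the current round and making finitely many pivots in the next.

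Put $\kappa=\kappa(v-Z^\star)$. Since $W(T)\le v$, Lemma 4.2 gives finitely many pivots that reach a cost below $v+\kappa$. If this cost is still at least $v$, Lemma 4.8 brings it below $v$. As $V\le Z$, Claim 2 follows.

One of the values in Claim 1 is $V(x^\star)=Z^\star$. So after at most $R-1$ applications of Claim 2 we have a basis $T$ with $W(T)=V(x^T)=Z^\star$. We are then in round $R$ at the latest. Complete that round using Corollary 4.3. □

**Corollary 4.10.** For $1\le R\le\omega$, the worst-case number of rounds needed to solve (P), over mixed networks of state number $R$ and their feasible bases, is exactly $R$. Over all mixed networks, the least ordinal number of pivots that always suffices is $\omega^2$.

*Proof.* Theorem 4.9 gives the upper bounds and settles $R=1$. Together with Theorem 3.2, it shows that $N_n$ has state number exactly $n+1$ for finite $n$, and that $N_\omega$ has state number $\omega$. These networks give the lower bounds. Finally, every ordinal below $\omega^2$ is at most $\omega\cdot j$ for some finite $j$. □

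## 5 Demand nodes and the initial basis

### 5.1 Finitely many demand nodes

Beyond the last demand node, the in-tree construction of [9, Procedure 1] is still available. By Corollary 4.3, this is enough for convergence in one round.

**Theorem 5.1.** Suppose a mixed network has finitely many demand nodes. Then every basic feasible flow $x$ has a basis, chosen independently of $c$, from which one round solves (P).

*Proof.* Let all demand nodes lie in stages at most $k_0$, and call the nodes of later stages *late*. Let $Y$ be the set of late nodes at which a directed ray starts. In any feasible flow, a late node with positive supply or positive inflow starts a directed ray in the support. In particular, it belongs to $Y$.

A late node has at most one outgoing arc in $\operatorname{supp}x$. Indeed, two such arcs would extend to two rays in $\operatorname{supp}x$ whose union contains a cycle. For each $i\in Y$, choose an outgoing arc $a_i$ with head in $Y$, taking the one in $\operatorname{supp}x$ if there is one. Let $I=\{a_i:i\in Y\}$. On any cycle, both arcs at a node of least stage are outgoing. Hence $I$ is a forest.

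Extend $I$ to a basis. The set $\operatorname{supp}x\setminus I\subseteq A_{k_0}$ is finite. Insert its missing arcs one at a time, each time deleting an arc of the resulting cycle that lies outside the forest $\operatorname{supp}x$. This gives a basis $T\supseteq\operatorname{supp}x$ with $I\setminus T$ finite.

Given $y\in X$ and $k\ge k_0$, define $y^k$ to equal $y$ on $A_k$. Then treat the stages after $k$ in order. Each $i\in Y$ sends its supply and all its inflow along $a_i$, and all other arcs outside $A_k$ carry zero. A node outside $Y$ in these stages has no supply and receives no flow. So $y^k$ is feasible.

The set $\operatorname{supp}y^k\setminus T$ is finite, and $y^k\to y$. By Lemma 2.1, $W(T)=Z^\star$. Corollary 4.3 completes the proof. □

**Proposition 5.2.** Let $\psi$ be any nonnegative, nondecreasing, unbounded function on the nonnegative integers. There is a mixed network with supplies in $\{-1,0,1\}$, at most four nodes per stage, and at most $\psi(k)$ demand nodes in stages $0,\dots,k$ for every $k$, with the following property. For a certain basic feasible flow, no loose run with finitely many rounds, started at any basis of that flow, solves (P).

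*Proof.* Choose integers $0=\Lambda_0<\Lambda_1<\cdots$ with $\psi(\Lambda_m)\ge m$. In $N_\omega$, replace each arc from index $m-1$ to index $m$ by a directed path of length $\Lambda_m-\Lambda_{m-1}$ whose new nodes have supply zero. There are at most three such arcs for each $m$, and $d_m$ moves to stage $\Lambda_m+1$. This gives the bounds on stages and on demand nodes.

Put cost $\beta^{\Lambda_{\sigma_k}}$ on the first arc of the path replacing $(w_{\sigma_k},w_{\sigma_k+1})$, and zero cost elsewhere. Equation (3.1) and the proof of Lemma 3.1 are unchanged, and (3.2) holds with the new coefficients.

Start at any basis of the flow of level $0$. As in Theorem 3.2, the level is at most $j$ during the first $j$ rounds. The term $k=j+1$ of (3.2) then keeps the objective bounded away from $Z^\star=0$. □

### 5.2 No cost-independent initialization avoids the lower bound

The initial bases in [9] and in Theorem 5.1 are chosen without reference to the costs. In general, no such choice works.

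**Theorem 5.3.** There is a mixed network with supplies in $\{-1,0,1\}$ and $|S_k|\le5k+1$ that has the following property. For every feasible basis $T$, there is a cost vector in $\{c,-c\}$ for which no loose run from $T$ with finitely many rounds solves (P).

*Proof.* Take disjoint copies of $N_1,N_2,\dots$ and a directed ray $v_1,v_2,\dots$ of nodes with supply zero. Add arcs from $v_n$ to the nodes $w_0,r_0,p_1$ of $N_n$. Give the new arcs cost zero, and multiply the costs in $N_n$ by $\beta^n$. The stages of $N_n$ are shifted by $n$, so $|S_k|\le5k+1$ and Assumptions 1–3 hold.

The new arcs carry no flow. A feasible flow is therefore a choice of one feasible flow in each copy. Let $\lambda_n$ be its level in $N_n$, which is the single coordinate $t_n$ of that copy. By (3.2), the optimality gap is at least
$$\beta^{n+\sigma_n}(n-\lambda_n)\ \text{ for }c,\qquad\qquad \beta^{n+\sigma_n}\lambda_n\ \text{ for }-c.$$

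The proof of Lemma 3.1 applies within each copy, and $\lambda_n$ is continuous. So during $j$ rounds, each $\lambda_n$ stays within $j$ of its initial value.

If $\lambda_n(x^T)\le n/2$ for infinitely many $n$, use the costs $c$. Otherwise $\lambda_n(x^T)\ge n/2$ for infinitely many $n$, and we use $-c$. Given $j$, choose such an $n$ with $n>2j$. The gap then remains at least $\beta^{n+\sigma_n}(n/2-j)>0$ throughout the first $j$ rounds. □

## 6 Conclusion

Value convergence of the pure-supply simplex method extends, from a suitable basis, to mixed networks with finitely many demand nodes. With infinitely many, no pivot rule and no cost-independent initialization can guarantee it. If restarts at subsequential limits are allowed, the worst-case number of rounds equals the state number, and the worst-case number of pivots over the whole class is $\omega^2$.

The lower bound concerns methods that keep a feasible basis and change finitely many arcs in a step. It does not cover methods that exchange infinitely many arcs at once, pass through infeasible flows, or use the costs to choose their starting point. Our upper bound passes to a subsequence of bases at each restart. We do not know whether the same number of rounds suffices when the bases of every round are required to converge.

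## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] S. Backman and T. Huynh. Transfinite Ford–Fulkerson on a finite network. arXiv:1504.04363, 2015.

[3] A. Charnes. Optimality and degeneracy in linear programming. *Econometrica*, 20(2):160–170, 1952.

[4] A. Ghate, C.T. Ryan, and R.L. Smith. A simplex method for countably infinite linear programs. *SIAM J. Optim.*, 31(4):3157–3183, 2021.

[5] A. Ghate, D. Sharma, and R.L. Smith. A shadow simplex method for infinite linear programs. *Oper. Res.*, 58(4):865–877, 2010.

[6] S.N. Kabadi and A.P. Punnen. Anti-stalling pivot rule for linear programs with totally unimodular coefficient matrix. In *Mathematical Programming and Game Theory for Decision Making.* World Scientific, 2008.

[7] K. Kukharenko and L. Sanità. On the number of degenerate simplex pivots. arXiv:2311.15799, 2023.

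[8] H.E. Romeijn, D. Sharma, and R.L. Smith. Extreme point characterizations for infinite network flow problems. *Networks*, 48(4):209–222, 2006.

[9] C.T. Ryan, R.L. Smith, and M.A. Epelman. A simplex method for uncapacitated pure-supply infinite network flow problems. *SIAM J. Optim.*, 28(3), 2018. Numbering follows the manuscript of February 2, 2018.

[10] T.C. Sharkey and H.E. Romeijn. A simplex algorithm for minimum-cost network-flow problems in infinite networks. *Networks*, 52(1):14–31, 2008.

[11] R.L. Smith and C.T. Ryan. A geometric simplex method in infinite-dimensional spaces. arXiv:2603.06948, 2026.
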